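\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\wt}{{\mathbf{w}^*}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Retarded Learning: A Short Proof of the Entropic Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the bounds of Herschkowitz and Opper on the number of
examples needed to learn the symmetry axis of a high dimensional distribution.
Each of the two bounds on the cumulative risk comes from a single comparison of
two densities. Laplace's method is not used, the potential need not be smooth,
and the bound that guarantees learning holds for every prior. The same
comparison also determines exactly which distributions have a retarded phase.
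\end{abstract}
PACS numbers: 87.10.+e, 05.20.-y, 02.50.-r

\bigskip

One lesson of the statistical mechanics of learning is that progress can set in
abruptly, at a critical ratio of examples to dimension \cite{SST,WRB}. The
unsupervised search for a symmetry axis is a clean instance. Replica
calculations \cite{BM,RV} predict that for many distributions the examples are
useless until this ratio passes a threshold. The effect is known as retarded
learning.

Herschkowitz and Opper (HO) \cite{HO}, building on \cite{HaO}, treated it
rigorously by enclosing an entropic risk between two bounds. They reach each
bound in stages: a variational inequality for fixed data, an average over the
data, and Laplace's method for the overlap of two directions. Their lower bound
also involves optimizing a trial Hamiltonian and a trial potential. Exact
thresholds for related generalized linear models have since been obtained by a
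much longer interpolation argument \cite{Barbier}. The second moment method
\cite{Banks,Szekely} is short, but its basic form gives only one special case
of the upper bound.

In this letter each bound is derived in one step. For the upper bound, the
stages of HO merge once the true direction, the data and a posterior sample are
regarded as a single random point. For the lower bound we keep their estimator
but analyse it by adding Gaussian noise to the true direction, a device
familiar from regret and rate distortion bounds \cite{KN,JZV}. The entropic
cost of this noise is {\em exactly} the term that HO extract by Laplace's
method, so that neither the prior nor the distribution of overlaps is needed.

The statement of HO cannot be proved as printed. Buhot, Gordon and Nadal
\cite{BGN} showed that the minimum in its Eq.~(7) must be a maximum, and that
its closed formula for the threshold is unjustified when this maximum lies away
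from zero overlap. We prove the theorem so corrected, with all its variational
parameters. It consists of the bounds (\ref{finite}), (\ref{upper}) and
(\ref{lower}) on the risk and their consequences (\ref{retard}), (\ref{star})
and (\ref{learn}) for the threshold. Both papers also assert that zero mean
alone implies retardation. This is false for heavy tails, and a separate
argument at the end gives the exact condition.

Let $\varphi$ and $P_0$ be the standard Gaussian densities on $\mathbb{R}$ and
$\mathbb{R}^N$. The examples $\x_1,\dots,\x_m$ are drawn independently from
\begin{equation}
P(\x|\wt)=P_0(\x)\,f(\wt\cdot\x),\qquad f=e^{-V}.
\end{equation}
The unit vector $\wt$ has a prior $\mu$, which is uniform on the sphere unless
stated otherwise. The projection $\lambda=\wt\cdot\x$ has density
$p=\varphi f$, and an overline denotes its average. The function $f$ may vanish
or jump. We assume only that the relative entropy
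$K=\overline{\ln f}=-\overline{V}$ satisfies $0<K<\infty$. Limits are taken as
$N\to\infty$ with $m=\lfloor\alpha N\rfloor$. Throughout, $z,z'$ are fresh
independent standard normal variables and $\eps=\sqrt{1-q^2}$.

A learner who predicts with densities $\hat P_t$ incurs the cumulative risk
\begin{equation}
R_m(\hat P)=\sum_{t=0}^{m-1}\E\ln
\frac{P(\x_{t+1}|\wt)}{\hat P_t(\x_{t+1}|\x_1,\dots,\x_t)} .
\end{equation}
Every term is nonnegative, so the least risk $R_m^{Bayes}$ is nondecreasing in
$m$. Always predicting $P_0$ costs $mK$. The gain from learning is therefore
$\Delta R_m=mK-R_m^{Bayes}\ge0$, and learning is retarded when
$\Delta R_m/N\to0$.

Our tool is Gibbs' inequality, which is Jensen's inequality for the variable
$\sigma/\rho$ and also underlies the variational principle of HO. If $\rho$ is
a probability density and $\sigma\ge0$, then
\begin{equation}\label{gibbs}
\E_\rho\ln\frac{\sigma}{\rho}\;\le\;\ln\int\sigma .
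\end{equation}
We take densities of the data relative to $\prod_iP_0(\x_i)d\x_i$, and
densities of directions relative to $\mu$. The data then have density
$L=\int d\mu(\w)L_\w$, where $L_\w=\prod_if(\w\cdot\x_i)$. Learners correspond,
through conditional distributions, to densities $\hat L=\prod_t(\hat P_t/P_0)$,
and their risk is $mK-\E\ln\hat L$. Hence (\ref{gibbs}) gives
\begin{equation}\label{bayes}
\Delta R_m=\E\ln L\;\ge\;\E\ln\hat L
\qquad\mbox{whenever $\hat L\ge0$ and $\int\hat L\le1$.}
\end{equation}
Both $\ln L_\wt$ and $\ln L$ are integrable, because $K<\infty$ and $x\ln x$ is
convex and bounded below.

We start with the upper bound. Draw $\w$ from the posterior. The point
$(\wt,\w,\x_1,\dots,\x_m)$ has density $\rho=L_\wt L_\w/L$. This is symmetric
in the two directions (the Nishimori identity), so
$\E\ln L_\w=\E\ln L_\wt=mK$ and $\E\ln\rho=2mK-\Delta R_m$. Take
$\sigma=L_\w^aL_\wt^b$, with $a,b$ real and all powers of zero read as zero.
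The integral of $\sigma$ factorizes over the examples, and (\ref{gibbs})
becomes
\begin{equation}\label{finite}
\Delta R_m\le(2-a-b)\,mK+\ln\iint d\mu(\w)\,d\mu(\wt)\,F_{ab}(\w\cdot\wt)^m ,
\end{equation}
where $F_{ab}(q)=\E\,f(z)^af(qz+\eps z')^b$. This holds for every $N$, $m$ and
prior. It is Eq.~(6) of HO, whose two parameters are $a$ and $1-b$.

On the sphere the overlap $q=\w\cdot\wt$ of independent directions has density
at most $\sqrt N(1-q^2)^{(N-3)/2}$. We simply bound the integrand by its
supremum. For $n=\lfloor\alpha(N-3)\rfloor$ examples this gives
$\Delta R_n\le nB/\alpha+\ln(2\sqrt N)$, with $B$ as below. The remaining
$m-n=O(1)$ examples gain at most $K$ each, so
\begin{equation}\label{upper}
\limsup\frac{\Delta R_m}{N}\le B=
\sup_{|q|<1}\Big\{\tfrac12\ln(1-q^2)+\alpha\ln F_{ab}(q)\Big\}
+\alpha(2-a-b)K .
\end{equation}

Retardation follows on putting $a=b=1$. With $F=F_{11}$,
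\begin{equation}\label{retard}
\lim\frac{\Delta R_m}{N}=0\qquad\mbox{for}\quad
\alpha\le\alpha^*=\inf_{|q|<1,\;F(q)>1}\frac{-\ln(1-q^2)}{2\ln F(q)} .
\end{equation}
Suppose that $\overline\lambda=0$ and $\chi^2=\int\varphi\,(f-1)^2<\infty$. As
in \cite{DKS}, we use Mehler's formula $F(q)=\sum_kc_k^2q^k$, where the $c_k$
are the coefficients of $f$ in the orthonormal Hermite basis. Here $c_0=1$,
$c_1=\overline\lambda=0$, $c_2^2=\frac12(1-\overline{\lambda^2})^2$ and
$\sum_{k\ge2}c_k^2=\chi^2$. Thus $\ln F(q)\le\chi^2q^2$ for all $q$, and
$\ln F(q)=c_2^2q^2+O(q^3)$ near zero, which gives
\begin{equation}\label{star}
0<\frac1{2\chi^2}\le\alpha^*\le\alpha_{lb}=(1-\overline{\lambda^2})^{-2}.
\end{equation}
The value $\alpha_{lb}$ printed by HO equals $\alpha^*$ precisely under their
premise that $q=0$ remains a global maximizer in (\ref{upper}) up to
$\alpha_{lb}$.

We turn to the lower bound. Fix $0<q<1$. Let $p_q=\varphi f_q$ be the density
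of $q\lambda+\eps z$, and let $K_q=\int p_q\ln f_q$. The function
$-\ln f_q(x)=-\ln\E f(qx+\eps z)$ is the smoothed potential $U_q$ of HO. Let
$k_0$ and $k$ be the densities of $\mathcal N(0,I/N)$ and
$\mathcal N(q\wt,\eps^2I/N)$ on $\mathbb{R}^N$. Both give $\|\y\|^2$ the mean
$1$, so $\E_k\ln(k/k_0)=-N\ln\eps$. Consider the learner
\[
\hat L=\int d\y\,k_0(\y)\prod_if_q(\uu\cdot\x_i),\qquad \uu=\y/\|\y\| .
\]
Apply (\ref{gibbs}) to this integral with $\rho=k$, and average over the data:
\begin{equation}\label{finitelower}
\Delta R_m\ge\E\ln\hat L\ge\frac N2\ln(1-q^2)+m\,\E\ln f_q(\uu\cdot\x_1).
\end{equation}

In the last term $\y$ has density $k$, so $r=\uu\cdot\wt\to q$ in probability
by the law of large numbers. The variable $\uu\cdot\x_1$ is distributed as
$r\lambda+\sqrt{1-r^2}\,z$ with $r,\lambda,z$ independent. The expectation
therefore tends to $K_q$ by dominated convergence. Indeed,
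$\overline{\lambda^2}<\infty$ by (\ref{gibbs}) with $\rho=p$ and
$\sigma=\varphi e^{\lambda^2/4}$. Also $|\ln f_q(x)|\le C(1+x^2)$, because the
Gaussian convolution $p_q$ is continuous, bounded, and at least
$e^{-C'(1+x^2)}$ by Jensen's inequality. Hence, {\em for every prior on the
unit sphere},
\begin{equation}\label{lower}
\liminf\frac{\Delta R_m}{N}\ge
\sup_{0<q<1}\Big\{\tfrac12\ln(1-q^2)+\alpha K_q\Big\}.
\end{equation}
This is Eq.~(9) of HO with their optimal potential (note that $K_{-q}=K_q$).
Since $\uu$ is uniform under $k_0$, the learner that achieves it is their
smoothed estimator. If $K_q$ were zero we would have $p_q=\varphi$, and Fourier
transformation would give $p=\varphi$. So $K_q>0$, and
\begin{equation}\label{learn}
\liminf\frac{\Delta R_m}{N}>0\qquad\mbox{for}\quad
\alpha>\alpha_{ub}=\inf_{0<q<1}\frac{-\ln(1-q^2)}{2K_q}<\infty .
\end{equation}
This completes the proof of the theorem. It also shows that the correction of
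\cite{BGN} is unavoidable: every non-Gaussian $p$ with mean $0$ and variance
$1$ has $\alpha_{ub}<\alpha_{lb}=\infty$.

For the uniform prior on the hypercube $\{\pm N^{-1/2}\}^N$, the lower bound
needs no change. Each of the $N+1$ values of the overlap has probability at
most $e^{-NJ(q)}$, where
\[
J(q)=\tfrac{1+q}2\ln(1+q)+\tfrac{1-q}2\ln(1-q)
=\sum_{k\ge1}\frac{q^{2k}}{2k(2k-1)} .
\]
So (\ref{finite}) gives (\ref{upper}) and (\ref{retard}) with $2J(q)$ in place
of $-\ln(1-q^2)$ and with $|q|\le1$. The bounds (\ref{star}) stay as they are.

As an example, let $p$ be a centred Gaussian of variance $1+A$ with $0<|A|<1$.
Then $F(q)=(1-A^2q^2)^{-1/2}\le(1-q^2)^{-A^2/2}$ by Bernoulli's inequality, so
$\alpha^*=\alpha_{lb}=1/A^2$. Comparing power series gives the same value on
the hypercube when $A^2\le1/3$. For the case $A=-1/2$ plotted by HO we obtain
$\alpha^*=4$ with both priors.

The large $\alpha$ laws of HO for the sphere follow as well. Put
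$H=1-F_{\frac12\frac12}$. By (\ref{upper}) and (\ref{lower}), every limit point
of $R_m^{Bayes}/N$ lies between $\inf_q\{\alpha H(q)-\ln\eps\}$ and
$\inf_q\{\alpha(K-K_q)-\ln\eps\}$. It is therefore
$\kappa^{-1}\ln\alpha+O(1)$, provided that $H(q)\ge c\eps^\kappa$ for all $q$
and $K-K_q=O(\eps^\kappa)$ as $q\to1$. To check the latter, note that
(\ref{gibbs}) gives $K_q\ge\E\ln g(q\lambda+\eps z)-\ln\int\varphi g$ for any
$g>0$. If $V''$ is bounded, Taylor's formula with $g=f$ and Mehler's formula
for $\sqrt f$ give $\kappa=2$. If $f=2\Theta e^{-U}$, with $\Theta$ the
Heaviside function and $U''$ bounded, take $g(x)=2e^{-U(x_+)-x_-/\eps}$, where
$x_\pm=\max(\pm x,0)$. Then $\int\varphi g=1+O(\eps)$. Since $p$ is bounded
above and below on $(0,1)$, we also have $\E(q\lambda+\eps z)_-=O(\eps^2)$ and
$2H(q)\ge\Pr(q\lambda+\eps z<0)\ge c\eps$. This gives $\kappa=1$.

It remains to see how far the assumption $\chi^2<\infty$ in (\ref{star}) can be
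relaxed. Nothing above depends on the answer, which we have not found in the
literature. {\em For the sphere and for the hypercube, $\Delta R_m/N\to0$ for
some $\alpha>0$ if and only if}
\begin{equation}\label{tail}
\overline\lambda=0\qquad\mbox{\em and}\qquad
\pi(t):=\Pr(|\lambda|>t)=O(t^{-4}\ln t)\quad(t\to\infty).
\end{equation}
Thus zero mean and a finite fourth moment suffice, whereas
$p\propto(1+|\lambda|)^{-4}$ has no retarded phase.

Assume (\ref{tail}). We repeat the proof of (\ref{finite}) with $f$ damped
according to the overlap, in the spirit of the conditional second moment method
\cite{Banks,PWB}. Let $g_q=fe^{-\psi_q}$ where $f>0$, and $g_q=0$ elsewhere.
Here $\psi_0=0$, $\psi_q=\ln f$ for $|q|>1/4$, and otherwise
\[
\psi_q(\lambda)=\tfrac\tau2(\lambda^2-T^2)_+,\qquad
\tau=|q|/\eps^2,\qquad T^2=\tau^{-1}\ln(1/\tau).
\]
We claim that, for some constant $C$ and all $q$,
\begin{equation}\label{damp}
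\overline{\psi_q}\le Cq^2,\qquad
G(q):=\E\,g_q(z)\,g_q(qz+\eps z')\le e^{Cq^2}.
\end{equation}
For $|q|>1/4$ this holds because $\overline{\psi_q}=K$ and $g_q\le1$. For
$0<|q|\le1/4$ we have
$\overline{\psi_q}=\tau\int_T^\infty t\,\pi(t)\,dt=O(\tau T^{-2}\ln T)
=O(\tau^2)$. Next let $\lambda,\lambda'$ be independent with density $p$, and
put $s=q\lambda\lambda'/\eps^2$. The formula for the bivariate Gaussian density
gives
\begin{align*}
\eps\,G(q)&\le\E\,e^{s-\psi_q(\lambda)-\psi_q(\lambda')}
\le\E\min(e^s,1/\tau)\\
&\le\E\Big(1+s+\frac{s^2}2+\frac{|s|^3}{6\tau}\Big)=1+O(\tau^2).
\end{align*}
The second step uses $s\le\tau(\lambda^2+\lambda'^2)/2$. The third is Taylor's
formula for $s\le\ln(1/\tau)$ and monotonicity beyond. The last uses
$\overline\lambda=0$ and $\overline{|\lambda|^3}<\infty$. This proves
(\ref{damp}).

Now apply (\ref{gibbs}) with $\rho=L_\wt L_\w/L$ and
$\sigma=e^{2Cmq^2}\prod_ig_q(\w\cdot\x_i)\,g_q(\wt\cdot\x_i)$, where
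$q=\w\cdot\wt$. Under $\rho$, the projections $\lambda_i$ on either direction
are independent with density $p$. If $\pi_m$ is their empirical tail function,
then
\[
\sup_q\Big|\frac1m\sum_i\psi_q(\lambda_i)-\overline{\psi_q}\Big|
\le\Big|\frac1m\sum_i\ln f(\lambda_i)-K\Big|
+\int_0^\infty t\,|\pi_m(t)-\pi(t)|\,dt .
\]
The mean of the right side tends to zero, by the law of large numbers and
dominated convergence. Hence (\ref{damp}) gives $\E\ln\sigma\ge2mK-o(m)$ and
\[
\Delta R_m\le o(m)+\ln\iint d\mu(\w)\,d\mu(\wt)\,e^{3Cm(\w\cdot\wt)^2}.
\]
For $\alpha<1/(6C)$ the logarithm is $O(\ln N)$ with either prior, by the
estimates on the overlap used above.

Conversely, fix $\alpha>0$ and $t>0$ with $0<\eta=\Pr(\lambda>t)<1$, and put
$\delta=\alpha\eta t^2$. For a set $S$ of examples let
$\vv_S=|S|^{-1/2}\sum_{i\in S}\x_i$, with $\vv_\emptyset=0$. Under $P_0$ the
vector $\vv_S$ is standard Gaussian for nonempty $S$, so (\ref{bayes}) applies
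to
\[
\hat L=\sum_S\eta^{|S|}(1-\eta)^{m-|S|}\,(1+\delta)^{-N/2}
\exp\frac{\delta\|\vv_S\|^2}{2(1+\delta)} .
\]
Keep only the term $S=\{i:\wt\cdot\x_i>t\}$. For this set
$\E\|\vv_S\|^2\ge N(1+\delta)-o(N)$, and so
\[
\liminf\frac{\Delta R_m}{N}\ge
\tfrac12\big[\delta-\ln(1+\delta)\big]-\alpha\eta\ln(e/\eta).
\]
For large $t$ we have $\delta\le1$, since $\overline{\lambda^2}<\infty$, and
the first term is then at least $\delta^2/8$. Retardation therefore forces
$\alpha\eta t^4\le8\ln(e/\eta)$. Thus either $\eta\le t^{-4}$ or
$\eta\le8\alpha^{-1}t^{-4}(1+4\ln t)$. The negative tail is treated in the same
way. Finally, if $\overline\lambda\ne0$, use the single set $S$ of all
examples, with weight $1$ and $\delta=\alpha(\overline\lambda)^2$. The entropy
term is then absent and the bound is positive for every $\alpha$.

To summarize, the upper bound of HO is Gibbs' inequality for a posterior
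sample, and their lower bound is the same inequality for a noisy copy of the
true direction. The two choices of density are the whole argument, and neither
requires regularity of the potential. Like the original bounds, they do not
locate the critical ratio within the interval $[\alpha^*,\alpha_{ub}]$. They
do, with the modifications just given, decide when it is positive.

\end{document}
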